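# Limits to the coverage accuracy of local linear intervals with quadratic variance estimators

Claude

*Autonomous unpublished manuscript*

## Summary

An undersmoothed local linear smoother is studentised by a consistent variance estimator that is a nonnegative quadratic form in the responses. The smallest order of worst-case coverage error that any such estimator can deliver is determined. Coverage is conditional on a regular design, the kernel is concave, and the regression and variance functions have two bounded derivatives. The errors have twelve moments and Lipschitz skewness and kurtosis, and satisfy Cramér's condition. At all but finitely many levels from 88% upwards, including 90%, 95% and 99%, the best order over estimators and bandwidths is $n^{-2/3}$ at the boundary and $n^{-1}$ in the interior. The variance estimator implicit in empirical likelihood is therefore rate optimal in this class at the boundary, but not in the interior. The obstruction at the boundary is nonnegativity, since an indefinite quadratic form achieves $n^{-1}$ there.

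*Some key words*: Boundary effect; Coverage error; Edgeworth expansion; Local linear smoother; Lower bound; Variance estimation.

## 1. Introduction

Suppose that responses are observed at design points $X_1,\ldots,X_n\in[0,1]$ according to
$$Y_i=m(X_i)+V^{1/2}(X_i)e_i,$$
where the $e_i$ are independent standardised errors. A confidence interval for $m(x)$ is to be centred at a local linear smoother with bandwidth $h$.

Chen & Qin (2002) found that a plug-in variance estimator produces a coverage error of order $h$ at the boundary. Chen & Qin (2000) removed this term by empirical likelihood, and traced the gain to the sandwich variance estimator that the method implicitly uses. Their coverage error is $O\{nh^5+h^2+(nh)^{-1}\}$ at every $x$, which is $O(n^{-2/3})$ for the best $h$.

Calonico, Cattaneo & Farrell (2018, 2022) extended this boundary adaptation to local polynomials and to bias-corrected intervals. The preprint of their second paper uses the worst-case criterion of Hall & Jing (1995), and gives minimax rates over a specified family of centres and standard errors. Those rates are $n^{-2/3}$ under two derivatives, and are slower than $n^{-1}$ under any finite number. Ma & Yu (2022) reach $n^{-1}$ by a Bartlett-corrected empirical likelihood with bias removal, assuming more smoothness of $m$.

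In this paper we ask how much can be achieved by the choice of variance estimator. We allow every consistent estimator that is a nonnegative quadratic form in the responses. This class contains the usual plug-in, sandwich, jackknife and difference-based estimators, with any degrees-of-freedom adjustment that depends on the design. Under the conditions of § 2, and at all but finitely many levels $\alpha\ge0.88$, the smallest attainable order of conditional coverage error is
$$nh^5+h^2+(nh)^{-2}\qquad\text{in the interior},\tag{1}$$
$$nh^5+\min\{(nh)^{-1},\,h+(nh)^{-2}\}\qquad\text{at the boundary}.\tag{2}$$
The minima over $h$ are of orders $n^{-1}$ and $n^{-2/3}$. A boundary effect therefore returns once the variance estimator is optimised.

The estimator attaining (1) is explicit. At the 95% level it gives about one fifth of its weight to the sandwich estimator, and the rest to squared residuals just outside the smoothing window. This cancels the leading effects of skewness and kurtosis without estimating either. It uses smoothness of the conditional variance, skewness and kurtosis, which Calonico et al. do not assume. The lower bounds need only identically distributed $e_i$. They do not apply to nonquadratic corrections, such as the bootstrap or an estimated Bartlett factor.

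The intervals are defined in § 2. Upper bounds are proved in § 3 and lower bounds in § 4, and § 5 gives numerical values for the usual levels.

## 2. Studentised confidence intervals

Fix either the boundary point $x=0$ or an interior point $x\in(0,1)$. Put $N=nh$ and $u_i=(X_i-x)/h$. Let $\mathcal U$ be $[0,\infty)$ at the boundary and the real line in the interior. We assume throughout that:

(i) the kernel $K$ is a symmetric density that vanishes outside $[-1,1]$ and is continuous and concave on $[-1,1]$;

(ii) $nh/\log n\to\infty$ and $nh^5\to0$;

(iii) for some $f>0$ and every bounded interval $J\subset\mathcal U$, $N^{-1}\#\{i:u_i\in J\}\to f\times\text{length}(J)$.

The uniform, triangular and Epanechnikov kernels satisfy (i). Probabilities are conditional on the design unless stated otherwise.

By a *random design* we mean independent $X_i$ with a common density that is continuous and positive at $x$. Bernstein's inequality then provides sets $\mathcal X_n$, of probability $1-O(n^{-2})$, such that every sequence of designs taken from them satisfies (iii). An asymptotic bound proved for every such sequence holds uniformly on $\mathcal X_n$.

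For a sufficiently large constant $M$, let $\mathcal P$ be the class of models in which:

(iv) $m$ and $V$ are twice differentiable, and $|m'|,|m''|,|V'|,|V''|,V$ and $1/V$ are at most $M$;

(v) the law of $e_i$ depends only on $X_i$, $Ee_i=0$, $Ee_i^2=1$ and $Ee_i^{12}\le M$, and the skewness $\gamma(X_i)$ and excess kurtosis $\kappa(X_i)$ have Lipschitz constant at most $M$;

(vi) $|E\exp\{\mathrm i(\theta_1e_i+\theta_2e_i^2)\}|\le1-1/M$ whenever $\theta_1^2+\theta_2^2\ge1$.

The smoother is $\hat m=\sum l_iY_i$, where $\sum l_i=1$, $l_i\propto K(u_i)(s_2-u_is_1)$ and $s_j=\sum u_i^jK(u_i)$. Define
$$\tau^2=\sum l_i^2,\qquad w_i=l_i/\tau,\qquad a=\sum w_i^3 .$$
Then $\tau\asymp N^{-1/2}$, $\sum w_i^2=1$, $\sum w_iu_i=0$, and $w_i=0$ for $|u_i|>1$. By (iii), uniformly in $i$,
$$w_i=c_0N^{-1/2}\{L(u_i)+o(1)\},\qquad c_0=\Big(f\int_{\mathcal U}L^2\Big)^{-1/2}.\tag{3}$$
In the interior $L=K/K(0)$. At the boundary $L(u)=(1-u/u_*)K(u)/K(0)$, where $u_*=\int_0^1u^2K/\int_0^1uK$.

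Let $z$ be the $(1+\alpha)/2$-quantile of $N(0,1)$, let $\phi$ be the standard normal density, and put $t=z^2$. A symmetric matrix $Q=(q_{ij})$, depending on the design only, gives the variance estimator $\tau^2Y^{\mathsf T}QY$. The resulting interval and its worst-case coverage error are
$$I_Q=\{\theta:(\hat m-\theta)^2\le t\tau^2Y^{\mathsf T}QY\},\qquad E_n(Q)=\sup_{\mathcal P}\big|\mathrm{pr}\{m(x)\in I_Q\}-\alpha\big| .$$
Let $\mathcal Q$ be the class of sequences $Q$ such that
$$\operatorname{tr}Q\to1,\qquad\operatorname{tr}Q^2\to0,\qquad\sum|q_{ii}|\,|X_i-x|\to0,\tag{4}$$
and let $\mathcal Q_+$ consist of its nonnegative definite members.

For nonnegative definite $Q$, condition (4) is implied by ratio consistency of the estimator in each model of $\mathcal P$. Indeed, take $m=0$, $V=1$ and normal errors, and let $\lambda_j$ be the eigenvalues of $Q$. Convergence of the Laplace transform gives $\sum\log(1+s\lambda_j)\to s$ for $s=1,2$. Hence $\sum\log\{1+\lambda_j^2/(1+2\lambda_j)\}\to0$, and the first two limits follow. Repeating the argument with $V(y)=1+(y-x)^2$ gives the third.

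The boundary lower bound will rest on the following property of $L$.

**LEMMA 1.** *Let $x=0$ and $\bar u=\int uL^2/\int L^2$. Then $\int L^3>0$, and there is a $c_1>0$ such that $c_1\bar u<2/3$ and $L(u)\ge1-c_1u$ for all $u\ge0$.*

*Proof.* Rescale so that $K(0)=1$ and $u_*=1$. Then $K$ is concave and nonincreasing on its support $[0,B]$, where $B>1$. Also $L=(1-u)K$ and $\int u(1-u)K=0$. Put $\delta=1-K(1)$.

By concavity, $K\ge1-\delta u$ on $[0,1]$ and $K\le(1-\delta u)_+$ beyond. If $\delta>0$, it follows that
$$0\ge\int u(1-u)(1-\delta u)_+\,du=\delta^{-2}/6-\delta^{-3}/12,$$
so $\delta\le1/2$. Since $K(u)/(B-u)$ is nondecreasing, we similarly have $0\le\int_0^Bu(1-u)(B-u)\,du$, so $B\le2$.

Next, $\int_1^Bu|L|=\int_0^1uL\le1/6$. Let $\mu=\max_{u\ge1}|L(u)|$ be attained at $1+y$. Then $\mu=yK(1+y)\le y$, and
$$\tfrac16\ge K(1+y)(y^2/2+y^3/3)\ge\mu^2/2+\mu^3/3 .$$
Thus $\mu\le1/2$. If $\delta\ge1/3$, then also $\mu\le\max_u(1-u/3)(u-1)=1/3$.

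Take $c_1=1+\delta$. We have $L\ge(1-\delta u)(1-u)$ on $[0,1]$ and $L\ge1-u$ beyond, so $L\ge1-c_1u$. Moreover $\int_0^1L^2\ge\int_0^1(1-u/2)^2(1-u)^2du>1/4$. Monotonicity of $K$ gives $\int_0^1uL^2\le\frac14\int_0^1L^2$. Therefore
$$\int_0^1(\tfrac23-c_1u)L^2>\frac{5-3\delta}{48},\qquad
\int_1^B(c_1u-\tfrac23)L^2\le(c_1-\tfrac13)\mu\int_1^Bu|L|\le\frac{(2+3\delta)\mu}{18}.$$
For $\delta\le1/3$ the first bound is at least $1/12$ and the second is at most $1/12$. For $\delta\ge1/3$ they are at least $7/96$ and at most $7/108$. Hence $c_1\bar u<2/3$. Finally, $\int L^3\ge\int_0^1(1-u)^6du-\mu^2/6>0$. □

In particular, $N^{1/2}a$ has a positive limit $a_0$, both at the boundary and in the interior.

## 3. Coverage accuracy

Let $G(s,q)=\mathrm{pr}(|Z+s|\le zq^{1/2})$, where $Z$ is standard normal, and write $G_{jl}=\partial_s^j\partial_q^lG(0,1)$. These derivatives vanish for odd $j$. If $H_k$ denotes the $k$th Hermite polynomial, then
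$$G_{01}=z\phi(z),\quad G_{02}=-\tfrac12(t+1)z\phi(z),\quad G_{2j,l}=-2\Big(\frac t2\Big)^l\Big(\frac1z\frac d{dz}\Big)^l\{H_{2j-1}(z)\phi(z)\}\quad(j\ge1).\tag{5}$$
Define $P_k(\rho)=-\{2z\phi(z)\}^{-1}(\partial_s^3+2\rho\,\partial_s\partial_q)^kG(0,1)$. From (5),
$$\begin{aligned}P_2(\rho)&=(t^2-2t-1)\rho^2-2(t^2-6t+3)\rho+t^2-10t+15\\&=8+8(t-1)(\rho-1)+(t^2-2t-1)(\rho-1)^2,\end{aligned}\tag{6}$$
$$P_2\Big(\frac{t-3}{t-1}\Big)=-\frac{4(t^2-2t+3)}{(t-1)^2}<0\qquad(t\ne1).\tag{7}$$

For a vector $v$, put $b=\sum w_iv_i$ and $\rho=3b/a$, and define
$$B_1=\sum(v_i-w_i^2)(X_i-x),\qquad B_2=a^2P_2(\rho),$$
$$B_3=\sum\{(t-3)w_i^4-6(t-1)w_i^2v_i+3(t+1)v_i^2\},$$
$$c(v)=1-t\tau^2+2t\tau b-(t-1)\sum w_i^2v_i+\tfrac12(t+1)\sum v_i^2 .$$
We first study estimators of the form
$$\tau^2Y^{\mathsf T}QY=c_n\tau^2\sum v_i(Y_i-\hat m)^2,\qquad\sum v_i=1 .\tag{8}$$
Both variance estimators in Chen & Qin (2000) have this form. The one derived from empirical likelihood has $v_i=w_i^2$ and $c_n=1$. Write $r_n=nh^5+h^2+N^{-2}$, and note that $h/N\le r_n$. Below, $c$ and $C$ are generic positive constants.

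**THEOREM 1.** *Assume* (i)–(iii). *Suppose in* (8) *that $c_n=1+O(N^{-1})$, $\max|v_i|=O(N^{-1})$, $v_i=0$ for $|u_i|>C$, and $\limsup b^2/\sum v_i^2<1$. Then $Q\in\mathcal Q$ and, uniformly over $\mathcal P$,*
$$\mathrm{pr}\{m(x)\in I_Q\}=\alpha+z\phi(z)\Big\{c_n-c(v)+\frac{V'(x)}{V(x)}B_1-\frac{\gamma^2(x)}{36}B_2-\frac{\kappa(x)}{12}B_3\Big\}+O(r_n).\tag{9}$$

*Proof.* Since $Q=c_n\{\operatorname{diag}(v)-vl^{\mathsf T}-lv^{\mathsf T}+ll^{\mathsf T}\}$, condition (4) holds.

Subtract $m(x)$ from the responses and divide by $\{\sum w_i^2V(X_i)\}^{1/2}$. The $O(N)$ relevant responses become $y_i=\mu_i+\sigma_ie_i$, where $\mu_i=O(h)$, $\sigma_i=1+O(h)$ and $\sum w_i^2\sigma_i^2=1$. Separate means from centred parts by writing
$$\sum w_iy_i=\delta+S,\qquad\sum v_iy_i^2=1+\lambda+A,\qquad\sum v_iy_i=\bar\mu+B .$$
By (iv), $\delta=O(N^{1/2}h^2)$, $\bar\mu=O(h)$ and $\lambda=B_1V'(x)/V(x)+O(h^2)=O(h)$.

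Put $\epsilon=N^{-1/2}$, $\beta=tc_n/(1-tc_n\tau^2)$ and $d^2=\operatorname{var}(S+\beta\tau B)=1+2t\tau b+O(h/N+N^{-2})$. Let
$$T=(T_1,T_2,T_3)=\Big(\frac{S+\beta\tau B}{d},\ \frac{\beta A}{\epsilon td^2},\ \frac B\epsilon\Big).$$
On completing the square, the coverage event becomes
$$(T_1+\delta_1)^2\le t(1+\lambda_1+\epsilon T_2)+(\beta\tau/d)^2(\bar\mu+\epsilon T_3)^2 .\tag{10}$$
Here $\delta_1=(\delta+\beta\tau\bar\mu)/d=O(N^{1/2}h^2+\epsilon h)$, and
$$\lambda_1=\frac{\beta(1+\lambda)}{td^2}-1=\lambda+c_n-1+t\tau^2-2t\tau b+O(h/N+N^{-2}).\tag{11}$$

We next justify an Edgeworth expansion for $T$, by the Fourier method of Bhattacharya & Rao (1976). Write $\theta^{\mathsf T}T=\sum\{\theta_{1i}e_i+\theta_{2i}(e_i^2-1)\}$. Up to errors $o(\epsilon|\theta|)$, we have $\theta_{1i}=\theta_1w_i+\theta_3v_i/\epsilon$ and $\theta_{2i}=\theta_2v_i/\epsilon$. The assumptions on $v$ imply that $\sum(\theta_{1i}^2+\theta_{2i}^2)\ge c|\theta|^2$, and that each of the $O(N)$ summands is at most $C|\theta|^2/N$. Hence at least $cN$ summands exceed $c|\theta|^2/N$.

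Every characteristic function satisfies $1-|\chi(2\theta)|^2\le4\{1-|\chi(\theta)|^2\}$. Together with (vi), this bounds the modulus of the characteristic function $\chi_T$ of $T$ by $\exp\{-c\min(|\theta|^2,N)\}$, even after any four factors are removed. In particular, the covariance matrix of $T$ is uniformly nonsingular.

Let $\psi=\psi_0\sum_{j=0}^3\epsilon^jp_j$ be the Edgeworth density formed from the cumulants of $T$ up to order five. Here $\psi_0$ is a centred normal density, $p_0=1$, and $p_j$ is a polynomial with bounded coefficients and the parity of $j$. The summands of $T$ have sixth moments $O(N^{-3})$. Taylor expansion of the logarithms of their characteristic functions therefore gives
$$|D^\nu(\chi_T-\hat\psi)(\theta)|\le CN^{-2}e^{-c|\theta|^2}\qquad(|\theta|\le N^{1/8},\ |\nu|\le4).$$
For $|\theta|>N^{1/8}$, the preceding paragraph gives $|D^\nu\chi_T|\le CN^4\exp(-cN^{1/4})$.

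Now add to $T$ an independent $N(0,N^{-6}I)$ vector. The inequality $\|g\|_1\le C\max_{|\nu|\le4}\|D^\nu\hat g\|_1$, valid in three dimensions, shows that the density of the sum is within $O(N^{-2})$ of $\psi$ in $L_1$. Inside the ball $|T|\le N^{1/4}$, the boundary of (10) consists of two uniformly Lipschitz graphs. Its $N^{-2}$-neighbourhood thus has $|\psi|$-measure $O(N^{-2})$, and the added vector can be removed. So the probability of (10) equals its $\psi$-integral up to $O(N^{-2})$.

In this integral, deleting the last term of (10) costs $O(h^2/N+N^{-2})$. Taylor expansion in $\epsilon T_2$ then gives $\sum_{j,l\le3}\epsilon^{j+l}J_{jl}(\delta_1,\lambda_1)+O(\epsilon^4)$, where
$$J_{jl}(\delta,\lambda)=\frac1{l!}\,\partial_\lambda^l\int_{|T_1+\delta|\le z(1+\lambda)^{1/2}}T_2^l\,p_j(T)\psi_0(T)\,dT .$$
These functions have bounded derivatives near the origin, and $J_{jl}(-\delta,\lambda)=(-1)^{j+l}J_{jl}(\delta,\lambda)$. Terms with $j+l$ odd are therefore $O(\epsilon|\delta_1|)=O(r_n)$, and terms with $j+l\ge4$ are $O(r_n)$. Also $J_{00}=\alpha+z\phi(z)\lambda_1+O(r_n)$.

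The terms with $j+l=2$ may be evaluated at the origin, with error $O(r_n)$. Let $k_{jl}=O(\epsilon^{j+2l-2})$ be the joint cumulants of $(T_1,\epsilon T_2)$. Collecting the terms of order $\epsilon^2$ in $\hat\psi(\theta_1,\epsilon\theta_2,0)$ shows that their sum is
$$\big\{\tfrac12(\tfrac16k_{30}\partial_s^3+k_{11}\partial_s\partial_q)^2+\tfrac1{24}k_{40}\partial_s^4+\tfrac12k_{21}\partial_s^2\partial_q+\tfrac12k_{02}\partial_q^2\big\}G(0,1).$$
Write $\gamma=\gamma(x)$ and $\kappa=\kappa(x)$. By (v), $k_{30}=\gamma a$ and $k_{11}=\gamma b$, up to $O(h\epsilon+\epsilon^3)$. Likewise
$$k_{40}=\kappa\sum w_i^4,\qquad k_{21}=(\kappa+2)\sum w_i^2v_i,\qquad k_{02}=(\kappa+2)\sum v_i^2,$$
up to $O(h\epsilon^2+\epsilon^4)$. By (5), the sum equals
$$z\phi(z)\Big\{(t-1)\sum w_i^2v_i-\tfrac12(t+1)\sum v_i^2-\frac{\gamma^2B_2}{36}-\frac{\kappa B_3}{12}\Big\}+O(r_n).$$
Combining this with (11) proves (9). □

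**THEOREM 2.** *Assume* (i)–(iii).

(a) *At the boundary, the choice $v_i=w_i^2$, $c_n=1$ gives $E_n(Q)=O(nh^5+N^{-1})$.*

*If $t>5-\surd10$, which holds for $\alpha\ge0.825$, then also:*

(b) *in the interior, some $Q\in\mathcal Q_+$ has $E_n(Q)=O(r_n)$;*

(c) *at the boundary, some $Q\in\mathcal Q_+$ has $E_n(Q)=O(r_n+h)$, and some $Q\in\mathcal Q$ has $E_n(Q)=O(r_n)$.*

*Proof.* In (a), $B_1=0$ and $B_2,B_3=O(N^{-1})$. Since $v\ge0$ and $L$ is negative on an interval, the Cauchy–Schwarz inequality gives $\limsup b^2/\sum v_i^2<1$. Theorem 1 applies, and $2h^2\le nh^5+N^{-1}$.

For (b) and (c), let $\rho_1=\max\{0,(t-3)/(t-1)\}$. By (6) and (7), $P_2(\rho_1)<0<P_2(1)$, so $P_2$ has a zero $\rho_\alpha\in(\rho_1,1)$. Consider the convex function
$$R(\rho)=t-3-2(t-1)\rho+\tfrac13(t+1)\rho^2 .$$
We have $R(1)=-\frac23(t+1)<0$. If $t\le3$ then $R(\rho_1)=t-3\le0$, while if $t>3$ then
$$R(\rho_1)=-(t-3)\Big\{1-\frac{(t+1)(t-3)}{3(t-1)^2}\Big\}<0 .$$
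Hence $R(\rho_\alpha)<0$. Put $r=\rho_\alpha/3$ and take
$$v_i=rw_i^2+(1-r)p_i,\qquad c_n=c(v),\tag{12}$$
where $\sum p_i=1$ and $p_i=0$ for $|u_i|\le1$. Then $b=ra$, so $B_2=0$. Furthermore, $B_1=0$ and $B_3=0$ are equivalent, respectively, to
$$\sum p_iu_i=\sum w_i^2u_i,\qquad\sum p_i^2=F_\alpha^{-1}\sum w_i^4,\qquad\text{where }F_\alpha=\frac{3(t+1)(1-r)^2}{-R(\rho_\alpha)}>0 .\tag{13}$$

In the interior, for $A>0$, let $p^A$ be constant on each of the blocks $1<u_i\le1+A$ and $-1-A\le u_i<-1$, and zero elsewhere. The two block masses are determined by $\sum p_i=1$ and the first equation of (13). They are nonnegative because $|\sum w_i^2u_i|\le1$.

The limit of $N\sum(p_i^A)^2$ tends to infinity as $A\to0$ and to zero as $A\to\infty$, whereas $N\sum w_i^4$ has a positive limit. Fix one small and one large value of $A$. For large $n$, a convex combination of the two vectors $p^A$ satisfies both equations of (13). Since $b^2\le\sum v_i^2-(1-r)^2\sum p_i^2$, the conditions of Theorem 1 hold, and (b) follows.

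At the boundary, use the single block $1<u_i\le1+A$ and omit the first equation of (13). The weights are nonnegative and $B_1=O(h)$, which gives the first claim of (c). For the second, use the blocks $1<u_i\le1+A$ and $1+A<u_i\le1+2A$, and keep both equations. The limiting block masses tend to $3/2$ and $-1/2$ as $A\to\infty$, so the same argument applies. □

*Remark 1.* Part (a) is the bound of Chen & Qin (2000), in conditional and uniform form. The factor $c(v)$ is a degrees-of-freedom adjustment of the kind studied for normal errors by Kauermann & Carroll (2001). The new ingredient is the choice (12)–(13).

*Remark 2.* For a random design, the bounds of Theorem 2 hold uniformly on $\mathcal X_n$. They therefore hold for unconditional coverage as well.

## 4. Lower bounds

An estimator in $\mathcal Q_+$ may have arbitrary off-diagonal entries and may converge arbitrarily slowly, so (9) is not available. Instead we differentiate the coverage probability along paths of models, in the spirit of Lindeberg's replacement method.

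For $Q\in\mathcal Q_+$, define the seminorm $|y|_*=\{(w^{\mathsf T}y)^2+y^{\mathsf T}Qy\}^{1/2}$. Its value at the $i$th coordinate vector is $\nu_i=(w_i^2+q_{ii})^{1/2}$.

Let $\varepsilon_i=2^{-1/2}Z_i+\xi_i$, where all the variables are independent and the $Z_i$ are standard normal. Suppose that the $\xi_i$ have mean zero and uniformly bounded moments of each order, and that $\sum\nu_i^2|\operatorname{var}(\varepsilon_i)-1|\to0$. Put
$$\Lambda(y)=\mathrm{pr}\big[\{w^{\mathsf T}(y+\varepsilon)\}^2\le t(y+\varepsilon)^{\mathsf T}Q(y+\varepsilon)\big],$$
and let $D_d$ denote differentiation in the direction $d$.

**LEMMA 2.** *Fix $p\ge1$ and a sequence $\eta_n\to0$. Uniformly in $|y|_*\le\eta_n$ and in $d_1,\ldots,d_p$,*
$$D_{d_1}\cdots D_{d_p}\Lambda(y)=\sum G_{jl}\prod_{\{i\}}(w^{\mathsf T}d_i)\prod_{\{i,k\}}(2d_i^{\mathsf T}Qd_k)+o\Big(\prod_{i=1}^p|d_i|_*\Big).$$
*The sum is over all partitions of $\{1,\ldots,p\}$ into singletons $\{i\}$ and pairs $\{i,k\}$, and $j$ and $l$ are the numbers of singletons and pairs.*

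*Proof.* Let $\lambda\to0$ be the largest eigenvalue of $Q$, and define
$$\beta=(1-tw^{\mathsf T}Qw)^{1/2},\qquad\tilde w=(w-tQw)/\beta,\qquad\tilde Q=Q+(\tilde w\tilde w^{\mathsf T}-ww^{\mathsf T})/t .$$
Replacing $(w,Q)$ by $(\tilde w,\tilde Q)$ leaves the event defining $\Lambda$ unchanged. We have $\tilde w^{\mathsf T}w=\beta$ and $\tilde Qw=0$. Since $y^{\mathsf T}\tilde Qy\ge y^{\mathsf T}Qy$ for $y\perp w$, the matrix $\tilde Q$ is nonnegative definite. The Cauchy–Schwarz inequality gives
$$|(\tilde w-w)^{\mathsf T}d|\le C\lambda^{1/2}|d|_*,\qquad|d_1^{\mathsf T}(\tilde Q-Q)d_2|\le C\lambda^{1/2}|d_1|_*|d_2|_* .\tag{14}$$
Also $\|\tilde w-w\|\le C\lambda$, so $\operatorname{tr}\tilde Q\to1$ and $\operatorname{tr}\tilde Q^2\to0$.

The variable $\zeta=w^{\mathsf T}Z$ is independent of the pair
$$S=\tilde w^{\mathsf T}(y+\varepsilon-2^{-1/2}\zeta w),\qquad W=(y+\varepsilon)^{\mathsf T}\tilde Q(y+\varepsilon).$$
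Hence $\Lambda(y)=E\,\Gamma(S,W)$, where $\Gamma(s,q)=\mathrm{pr}(|s+2^{-1/2}\beta\zeta|\le zq^{1/2})$. The derivatives $\Gamma_{jl}=\partial_s^j\partial_q^l\Gamma$ satisfy $|\Gamma_{jl}|\le C(1+q^{-l})$.

Let $\tilde\lambda_j$ be the eigenvalues of $\tilde Q$. For each fixed $k$, they are eventually all below $1/k$. Conditioning on $\xi$ and using concavity of the logarithm, we then obtain
$$Ee^{-sW}\le\prod(1+s\tilde\lambda_j)^{-1/2}\le(1+s/k)^{-k\operatorname{tr}\tilde Q/2}\qquad(s>0).$$
Thus each negative moment of $W$ is bounded for large $n$, uniformly in $y$. We may therefore differentiate under the expectation: replace $W$ by $W+\eta$, and note that the derivatives converge locally uniformly as $\eta\downarrow0$.

By the chain rule, each direction $d_i$ contributes a factor $\tilde w^{\mathsf T}d_i$, or contributes a factor $2d_i^{\mathsf T}\tilde Q(y+\varepsilon)$, or pairs with another direction to give $2d_i^{\mathsf T}\tilde Qd_k$. By Rosenthal's inequality, a factor of the second kind has every fixed $L_k$ norm at most
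$$C\big(\|\tilde Qd_i\|+|d_i^{\mathsf T}\tilde Qy|\big)=o(|d_i|_*).$$
By Hölder's inequality, terms containing such a factor belong to the remainder.

In the other terms, only $\Gamma_{jl}(S,W)$ is random. Now $EW\to1$ and $\operatorname{var}W\to0$. By Lyapunov's theorem, $S+2^{-1/2}\beta\zeta$ is asymptotically $N(0,1)$, so $S$ is asymptotically $N(0,\frac12)$. Uniform integrability gives $E\Gamma_{jl}(S,W)\to G_{jl}$, and (14) completes the proof. □

We apply the lemma to a three-parameter family with $V=1$. Let $g$ be a fixed smooth function that is supported in $[-2,2]$ and equals $u^2$ on $[-1,1]$. Take $m(y)=\theta h^2g\{(y-x)/h\}$, so that $m(x)=0$. Take $e_i=2^{-1/2}Z_i+\xi_i$, where $\xi_i$ is compound Poisson with Lévy masses
$$\tfrac1{20}\pm\tfrac1{12}\gamma+\tfrac1{24}\kappa\ \text{ at }\pm2,\qquad\tfrac1{20}\mp\tfrac16\gamma-\tfrac16\kappa\ \text{ at }\pm1 .$$
The parameters range over $|\theta|,|\gamma|,|\kappa|\le1/10$. The errors are standardised, with skewness $\gamma$ and excess kurtosis $1.7+\kappa$. They satisfy (vi) because the probability of no jump is bounded below. These models therefore lie in $\mathcal P$. Denote their coverage probability by $\pi(\theta,\gamma,\kappa)$.

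Differentiating the Poisson probabilities produces third and fourth central differences. So, for smooth $F$ with bounded derivatives,
$$\partial_\gamma EF(\xi_i)=\tfrac16EF'''(\xi_i+U),\qquad\partial_\kappa EF(\xi_i)=\tfrac1{24}EF''''(\xi_i+U'),$$
where $U,U'\in[-2,2]$ are independent of $\xi_i$ and have fixed laws. Thus $\partial_\gamma$ and $\partial_\kappa$ act on $\Lambda$ as $\frac16\sum_i\partial_i^3$ and $\frac1{24}\sum_i\partial_i^4$, each term carrying a bounded shift of coordinate $i$. These shifts have seminorm $o(1)$, since $\max\nu_i\to0$.

Put $\mu_i=h^2g(u_i)$. By (3), $(w^{\mathsf T}\mu)^2/(nh^5)$ has a positive limit, because $\int u^2L\ne0$. At the boundary this follows from
$$\int u^2L=-\{u_*K(0)\}^{-1}\int_0^1u(u-u_*)^2K<0 .$$
Also $\|\mu\|^2=O(nh^5)$, so $\mu^{\mathsf T}Q\mu=o(nh^5)$ and $|\mu|_*\to0$.

From now on, evaluate $\rho$, $B_2$ and $B_3$ at $v_i=q_{ii}$, and let $\omega=\sum\nu_i^4$. Then $\rho=O(1)$, and
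$$\omega\ge c/N,\qquad\Big(\sum\nu_i^3\Big)^2\le C\omega,\qquad B_3\ge\omega-c_3/N\tag{15}$$
for some $c_3>0$. The last bound holds because each summand of $B_3$ is at least $2q_{ii}^2-Cw_i^4$.

In Lemma 2, partitions that pair directions arising from different parameter derivatives are negligible. This follows from $|q_{ij}|\le\nu_i\nu_j$ and the bounds
$$\sum_{i,j}\nu_i^2\nu_j^2|q_{ij}|\le\omega(\operatorname{tr}Q^2)^{1/2}=o(\omega),\qquad|(Q\mu)_i|\le\nu_i(\mu^{\mathsf T}Q\mu)^{1/2}.$$
In the remaining partitions, $\sum\partial_i^3$ acts on $G$ as $a(\partial_s^3+2\rho\,\partial_s\partial_q)$, and $\partial_i^4$ acts as $w_i^4\partial_s^4+12w_i^2q_{ii}\partial_s^2\partial_q+12q_{ii}^2\partial_q^2$. Hence, uniformly in the parameters,
$$\partial_\theta^2\pi=-2z\phi(z)(w^{\mathsf T}\mu)^2\{1+o(1)\},\tag{16}$$
$$\partial_\gamma^2\pi=-\tfrac1{18}z\phi(z)B_2+o(\omega),\qquad\partial_\kappa\pi=-\tfrac1{12}z\phi(z)B_3+o(\omega),\tag{17}$$
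$$\partial_\theta\partial_\gamma\pi=-\tfrac13z\phi(z)(w^{\mathsf T}\mu)\,a\{t-3-(t-1)\rho\}+o\{(nh^5\omega)^{1/2}\},\tag{18}$$
$$\partial_\gamma^4\pi=-\tfrac1{648}z\phi(z)a^4P_4(\rho)+o(\omega^2).\tag{19}$$

A difference quotient of $\pi$ with fixed step is an average of the corresponding derivative. It is also a fixed linear combination of coverage errors. The leading terms above do not depend on the parameters, so each is bounded in absolute value by $CE_n(Q)$ plus its remainder. In particular, (16) gives
$$E_n(Q)\ge c\,nh^5 .\tag{20}$$

**THEOREM 3.** *Assume* (i)–(iii). *Let $x=0$ and $t\ge1+\surd2$, which holds for $\alpha\ge0.88$. For every $Q\in\mathcal Q_+$ and all large $n$,*
$$E_n(Q)\ge c\,[nh^5+\min\{h,(nh)^{-1}\}].$$
*For a random design, the same bound holds for the worst-case unconditional coverage error, provided that on $\mathcal X_n$ the matrix $Q$ is nonnegative definite and satisfies* (4) *uniformly.*

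*Proof.* Let $\pi_1(s)$ be the coverage probability when $m=0$, the errors are normal and $V(y)=1+sy$, for $0\le s\le1$. By the heat equation, $\pi_1'=\frac12\sum X_i\partial_i^2\Lambda(0)$, and Lemma 2 applies because of (4). Writing $\bar q=\sum q_{ii}u_i\ge0$, we obtain
$$\Delta_1:=\frac{\pi_1(1)-\pi_1(0)}{hz\phi(z)}=\bar q-\bar u+o(1+\bar q).$$

Let $k=\int L^2/\int L^3$, and note that $k\ge1$ because $L\le1$. By (3), $c_0N^{-1/2}/a\to k$. Since $q_{ii}\ge0$, Lemma 1 yields
$$\rho=\frac3a\sum w_iq_{ii}\ge3k(1-c_1\bar q)+o(1+\bar q).$$
Choose $c_2>c_1$ with $c_2\bar u<2/3$. For large $n$,
$$\rho-1+3kc_2\Delta_1\ge k(2-3c_2\bar u)+3k(c_2-c_1)\bar q+o(1+\bar q)\ge0 .$$
As $t^2-2t-1\ge0$, the second form of (6) now gives
$$P_2(\rho)+24(t-1)kc_2\Delta_1\ge8 .$$

By (15) and (17), suitable constant multiples of $N$ times the difference quotients for $\partial_\gamma^2\pi$ and $\partial_\kappa\pi$ satisfy
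$$\Delta_2=P_2(\rho)+o(N\omega),\qquad\Delta_3=NB_3+o(N\omega)\ge\tfrac12N\omega-c_3 .$$
Therefore, for large $n$,
$$24(t-1)kc_2\,\Delta_1+\Delta_2+4\Delta_3/c_3\ge4+2N\omega/c_3+o(N\omega)\ge4 .\tag{21}$$
The left side is a linear combination of a fixed number of coverage errors, with coefficients $O(h^{-1}+N)$. Hence $E_n(Q)\ge c\min(h,N^{-1})$, and (20) completes the conditional bound.

Neither the models nor the coefficients in (21) depend on the design. For a random design, (21) and the second-difference inequality given by (16) hold uniformly on $\mathcal X_n$. Both are signed inequalities, so they may be integrated over $\mathcal X_n$. The complement changes each coverage error by $O(n^{-2})$, which is $o\{\min(h,N^{-1})\}$. □

*Remark 3.* The proof identifies the conflict at the boundary. To avoid an error of order $h$, the weights $q_{ii}$ must have asymptotically the same centre of mass as the $w_i^2$. Nonnegative weights with that centre of mass have $\rho>1$, whereas cancelling the skewness term requires $\rho<1$. In the interior, weight can be moved outwards on both sides without moving the centre of mass.

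Call $\alpha$ *exceptional* if $P_2$ and $P_4$ have a common zero. We show in § 5 that only finitely many levels are exceptional, and that 0.90, 0.95 and 0.99 are not.

**THEOREM 4.** *Assume* (i)–(iii), *and let $\alpha$ be nonexceptional. At the boundary and in the interior, every $Q\in\mathcal Q_+$ satisfies $\liminf E_n(Q)/r_n>0$.*

*Proof.* Suppose not. By (20), there is a subsequence along which $E_n(Q)=o(h^2+N^{-2})$. Then (20) gives $(Nh^2)^2=o(Nh^2+N^{-1})$. Hence $Nh^2\to0$ and $E_n(Q)=o(N^{-1})$.

By (15) and (17), $\omega=O(N^{-1})$, and so both $B_2$ and $B_3$ are $o(N^{-1})$. Along a further subsequence, $\rho$ therefore converges to a zero $\rho_*$ of $P_2$.

By (7), $t-3-(t-1)\rho_*\ne0$; this is immediate if $t=1$. Thus (18) gives $E_n(Q)\ge ch^2$. Since $P_4(\rho_*)\ne0$, (19) gives $E_n(Q)\ge cN^{-2}$. Together these contradict the choice of subsequence. □

**COROLLARY.** *Assume* (i)–(iii), *and let $\alpha\ge0.88$ be nonexceptional. The smallest order of $E_n(Q)$ attainable in $\mathcal Q_+$ is* (1) *in the interior and* (2) *at the boundary. Over bandwidths, the best orders are $n^{-1}$ and $n^{-2/3}$, attained with $h\asymp n^{-1/2}$ and $h\asymp n^{-1/3}$ respectively. In $\mathcal Q$, the order $n^{-1}$ is attainable at the boundary.*

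*Proof.* Combine Theorems 2–4. For the minimisation, note that $h^2+N^{-2}\ge2/n$, and that both $nh^5+N^{-1}$ and $h+N^{-2}$ are at least $cn^{-2/3}$. □

*Remark 4.* If $h\ge n^{-1/2}$, Theorem 3 alone matches the bound of Chen & Qin (2000). It does so for their unconditional criterion and with no exceptional levels. Theorem 4 is proved for conditional coverage only. The interior gain in rate requires $h=o(n^{-1/3})$, and so comes with longer intervals.

*Remark 5.* Every model used in this section has $m(x)=0$. The lower bounds therefore also hold if $Y$ is replaced by $Y-\theta1$ in the quadratic form defining $I_Q$. This covers the leading term of the empirical likelihood ratio.

*Remark 6.* The threshold on $t$ in Theorem 2(b) is sharp for the uniform kernel. Let $t<5-\surd10$, and suppose that $E_n(Q)=o(N^{-1})$ along a subsequence, at an interior point and with $Q\in\mathcal Q_+$. As above, $B_2$ and $B_3$ are $o(N^{-1})$. If $n_1$ points lie in the window, then $\rho=3\sum_{|u_i|\le1}q_{ii}+o(1)$, and the Cauchy–Schwarz inequality gives $n_1B_3\ge R(\rho)+o(1)$. So some $\rho_*\in[0,3]$ has $P_2(\rho_*)=0$ and $R(\rho_*)\le0$.

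Now $P_2$ is concave and $P_2(0)>0$. If $t>1$, then $P_2(3)=4(t-1)(t+3)>0$, so no such zero exists. If $t\le1$, then
$$P_2(\surd3)=(4-2\surd3)t^2+(12\surd3-16)t+12-6\surd3>0 .$$
Hence $\rho_*>\surd3$ and $R(\rho_*)>R(\surd3)=2(\surd3-1)(1-t)\ge0$, again a contradiction. For this kernel, the term $(nh)^{-1}$ can be removed at the 90% level but not at the 80% level.

## 5. Numerical values

Formula (5) gives
$$\begin{aligned}P_4(\rho)={}&t^5-55t^4+990t^3-6930t^2+17325t-10395\\&-4\rho\,(t^5-45t^4+630t^3-3150t^2+4725t-945)\\&+6\rho^2(t^5-35t^4+350t^3-1050t^2+525t+105)\\&-4\rho^3(t^5-25t^4+150t^3-150t^2-75t-45)\\&+\rho^4(t^5-15t^4+30t^3+30t^2+45t+45).\end{aligned}$$
At $t=1$ the zeros of $P_2$ are $-1$ and $3$, where $P_4$ equals 4736 and 7296. The resultant of $P_2$ and $P_4$ is therefore a nonzero polynomial in $t$, and only finitely many levels are exceptional. Table 1 shows that the usual levels are not among them, and gives the constants in (12) and (13).

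Table 1. *The zeros $\rho_\alpha$ and $\rho_\alpha'$ of $P_2$, the values of $P_4$ there, and the constants of the estimator*

| $\alpha$ | $t$ | $\rho_\alpha$ | $\rho_\alpha'$ | $P_4(\rho_\alpha)$ | $P_4(\rho'_\alpha)$ | $r$ | $F_\alpha$ |
|---|---|---|---|---|---|---|---|
| 0.90 | 2.7055 | 0.3888 | −13.401 | $3.16\times10^3$ | $1.34\times10^7$ | 0.130 | 5.87 |
| 0.95 | 3.8415 | 0.6067 | −2.3493 | $3.09\times10^3$ | $3.25\times10^4$ | 0.202 | 4.59 |
| 0.99 | 6.6349 | 0.7947 | −0.3099 | $3.53\times10^3$ | $-6.1\times10^2$ | 0.265 | 3.33 |

For the uniform kernel in the interior, $1/\sum w_i^4$ is asymptotic to the number of observations in the window. The 95% estimator then gives weight 0.202 to the sandwich estimator. The remaining weight goes to flanking observations whose effective number, $1/\sum p_i^2$, is about 4.6 times the number in the window.
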